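\documentclass{elsarticle}

\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}

\begin{frontmatter}

\title{A sharp discount threshold for greedy control with local learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Murray and Palladino, an agent describes unknown dynamics by a probability measure on bounded $L$-Lipschitz vector fields, learns the dynamics near its current state, and repeatedly minimizes an expected cost with discount rate $\lambda$. We ask whether the resulting trajectory is nearly optimal. For $\lambda\le L$, equality included, we construct a smooth four-dimensional system with a convex Lipschitz cost in which every trajectory from the origin, even the most expensive one, is a limit of the agent's trajectories as the replanning period tends to zero. The prior depends on the trajectory, but it may be arbitrarily accurate, the radius of exact learning may be arbitrarily large, and beliefs follow the update rule proposed with the model. For $\lambda>L$ and beliefs that are Lipschitz in time, the regret is instead exponentially small in the radius of exact learning, uniformly over short replanning periods.
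\end{abstract}

\end{frontmatter}

\section{Introduction}

Many methods in model-based reinforcement learning alternate between improving a model of the dynamics and solving a control problem for that model. Murray and Palladino \cite{MP} gave a continuous time description of this procedure. Their agent holds a probability measure on a space of vector fields and greedily minimizes its expected discounted cost. When the discount rate $\lambda$ exceeds the Lipschitz constant $L$ of the fields, they prove existence of minimizers and regularity of the value function. Their main results concern an agent that knows the dynamics exactly in a ball around its state. In that ball the value function obeys the dynamic programming principle and the Hamilton-Jacobi equation of the \emph{true} system. These two results are stated without the condition $\lambda>L$.

One would like to strengthen these local statements into a guarantee for the trajectory that the agent actually follows, at least when the ball is large or the prior is accurate. There are reasons to expect such a guarantee. Pesare, Palladino and Falcone proved that the value function converges to the true one as the belief concentrates, for linear-quadratic problems \cite{PPF1} and, with a Wasserstein estimate, for nonlinear problems on a finite horizon \cite{PPF2}. Moreover, when the ball is large, discounting makes each of the agent's plans nearly optimal for the true system. However, the agent never carries out a whole plan. Its trajectory consists of the initial pieces of many different plans.

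Related questions have been studied in predictive control, mostly in discrete time. Performance under model error is bounded in \cite{Lin22,LSD} and, for discounted problems, in \cite{Mold}. The recent works \cite{AdaReP,Musavi} bound the price of replanning too rarely. The estimates of \cite{Lin22,AdaReP} assume perturbation bounds for the optimal plans, which are not among the hypotheses of \cite{MP}. On the negative side, predictive controllers with constraints can lose stability under arbitrarily small disturbances \cite{Grimm}, and against adversarial costs the competitive ratio of receding horizon control need not improve with the prediction window \cite{Lin12}. It is classical that acting greedily can multiply an error in the value by the effective number of decisions \cite{SY}, and that heavier discounting can protect against an inaccurate model \cite{Jiang}.

The main goal of this work is to show that, when $\lambda\le L$, the local relations of \cite{MP} need not restrict the realized trajectory at all. We construct one system and one cost for which \emph{every} trajectory from the origin is a limit of greedy trajectories as the replanning period tends to zero (Theorem \ref{thm:main}). No adversary alters the costs or the beliefs along the way. We choose only the prior, which then evolves by the rule proposed in \cite{MP}. The prior may put almost all of its mass on the true field, and the rest on a single field that is arbitrarily close to it in the Lipschitz norm. The error of that field never increases at any point, and the agent's first plan is exactly optimal. The statement resembles the indeterminacy theorem of Boldrin and Montrucchio \cite{BM}. There the objective is designed to make a given behavior optimal, whereas here the objective is fixed and the behavior can be the worst possible.

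We also show that this threshold is exact. If $\lambda>L$ and the belief is Lipschitz in time, the regret is exponentially small in the radius of the ball, however often the agent replans (Corollary \ref{cor:rigid}). This follows from an estimate valid for all $\lambda$ and $L$ (Theorem \ref{thm:upper}). For large radii, short periods and small updates, the estimate is attained up to a constant factor, over general paths of beliefs, whenever it is at most of order one (Theorem \ref{thm:lower}). The comparison between $\lambda$ and $L$ is familiar from the regularity theory of value functions \cite[Chapter III]{BCD}, where it separates Lipschitz from H\"older continuity. For greedy trajectories it separates an exponentially small regret from the largest possible one.

\subsection{Model and Assumptions}

Fix $\lambda,L,C>0$ and a compact control set $U\subset\R^m$. We work under the hypotheses of \cite{MP}.
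\begin{itemize}
\item[(H1)] $X$ is the set of maps $f:\R^n\times U\to\R^n$ such that $|f|\le C$ and $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$.
\item[(H2)] The running cost $J(x,u)$ is continuous, and $L_J$-Lipschitz in $x$.
\item[(H3)] The true field $\tilde f$ belongs to $X$.
\end{itemize}
A \emph{belief} is a Borel probability measure $\pi$ on $X$, where $X$ has the topology of locally uniform convergence. The expected cost of an open loop control $u$, which we call a \emph{plan}, is
\[
\mathcal E(\pi,x,u)=\int_X\int_0^\infty e^{-\lambda s}J(x^f(s),u(s))\,ds\,\pi(df),
\]
where $\dot x^f=f(x^f,u)$ and $x^f(0)=x$. Its infimum over plans is $V(\pi,x)$.

Let $x(t)$ be the actual state and $\pi(t)$ the belief at time $t$. The \emph{greedy agent with period $\tau$} chooses a minimizer of $\mathcal E(\pi(t_k),x(t_k),\cdot)$ at each time $t_k=k\tau$, and applies it to the true system until $t_{k+1}$. If $u(\cdot)$ is the control obtained in this way, the \emph{regret} is
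\[
\Reg=\int_0^\infty e^{-\lambda t}J(x(t),u(t))\,dt-V(\delta_{\tilde f},x(0)).
\]

We call $\pi$ \emph{exact} on a set $B$ if $f=\tilde f$ on $B\times U$ for $\pi$-almost every $f$. The \emph{absolute local learning} hypothesis of \cite{MP}, with radius $\e$, reads
\begin{equation}\label{eq:all}
\pi(t)\text{ is exact on the open ball }B(x(t),\e)\text{ for every }t\ge0 .
\end{equation}
In the learning rule proposed in \cite{MP}, $\pi(t)$ is the image of $\pi(0)$ under the map
\begin{equation}\label{eq:rule}
g\mapsto g_t=\tilde f+w_t\,(g-\tilde f),\qquad
w_t(q)=\exp\Big(-\int_0^t\phi(|q-x(s)|)\,ds\Big).
\end{equation}
The kernel suggested there is $\psi(r)=(1-r)_+/r$. Since it is finite for $r>0$, it removes the error completely only on the trajectory itself. We therefore allow any $\e\ge0$ and always take
\[
\phi(r)=+\infty\quad(r\le\e),\qquad \phi(r)=\psi(r-\e)\quad(r>\e).
\]
For $\e=0$ this is the kernel of \cite{MP}. For $\e>0$ the rule gives \eqref{eq:all} whenever $\pi(0)$ is exact on $B(x(0),\e)$.

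\subsection{Mathematical Preliminaries}

As in \cite{MP}, plans may be relaxed controls, which form a compact set \cite{Warga}. The bound $|f|\le C$ dominates the integrand of $\mathcal E$ by a multiple of $(1+|x|+s)e^{-\lambda s}$. Hence, for every $\lambda>0$, the cost is continuous in the plan, minimizers exist, and $|V(\pi,x)|$ is bounded by a multiple of $1+|x|$.

We write $\dist(\pi,\pi')$ for the infimum of $\int\|f-g\|_\infty$ over all couplings of $\pi$ and $\pi'$. Regularity of beliefs in time always refers to this Wasserstein distance. We also use the increasing concave function
\[
\omega(d)=\int_0^\infty e^{-\lambda s}\min\{de^{Ls},2C\}\,ds .
\]
For $0<d\le C/2$, and up to factors depending on $\lambda,L,C$,
\begin{equation}\label{eq:omega}
\omega(d)\asymp
\begin{cases}
d&\text{if }\lambda>L,\\
d\log(C/d)&\text{if }\lambda=L,\\
d^{\lambda/L}&\text{if }\lambda<L.
\end{cases}
\end{equation}
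Finally, $\med$ denotes the median of three numbers. It is $1$-Lipschitz for the maximum norm.

\section{Regret of greedy trajectories}

We start by comparing two beliefs that are exact near the current state. The coupling argument is that of \cite{PPF2}, adapted to an infinite horizon.

\begin{proposition}\label{prop:stab}
Assume (H1)--(H3). If $\pi$ and $\pi'$ are exact on $B(x,r)$, where $r\ge0$, then
\[
|V(\pi,x)-V(\pi',x)|\le \frac{L_J}{\lambda}\,e^{-\lambda r/C}\,\omega(\dist(\pi,\pi')).
\]
\end{proposition}

\begin{proof}
Fix a plan and let $f,g\in X$ agree on $B(x,r)\times U$. Their trajectories coincide up to time $r/C$. Let $\Delta(s)$ be the distance between them at time $r/C+s$. Gr\"onwall's inequality gives
\[
\dot\Delta\le\min\{\|f-g\|_\infty+L\Delta,\,2C\}\le\min\{\|f-g\|_\infty e^{Ls},\,2C\}.
\]
Since $\int_0^\infty e^{-\lambda s}\Delta\,ds=\lambda^{-1}\int_0^\infty e^{-\lambda s}\dot\Delta\,ds$, the two costs differ by at most $L_J\lambda^{-1}e^{-\lambda r/C}\omega(\|f-g\|_\infty)$. Integrate against a coupling and apply Jensen's inequality. The resulting bound is uniform in the plan, so it passes to the infimum.
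\end{proof}

Next we sum the dynamic programming principle of \cite{MP} along the trajectory, in the manner usual for open loop feedback control \cite{Bert}.

\begin{theorem}\label{thm:upper}
Assume (H1)--(H3) and \eqref{eq:all}, and let $0<\tau\le\e/C$. Suppose that $\dist(\pi(0),\delta_{\tilde f})\le d_0$ and $\dist(\pi(t_{k+1}),\pi(t_k))\le d$ for all $k$. Then
\[
\Reg\le\frac{L_J}{\lambda}\,e^{-\lambda\e/C}\Big(\omega(d_0)+\frac{\omega(d)}{1-e^{-\lambda\tau}}\Big).
\]
\end{theorem}

\begin{proof}
Put $V_k=V(\pi(t_k),\cdot)$ and $x_k=x(t_k)$. For $\pi(t_k)$-almost every field, the predicted trajectory from $x_k$ coincides with the true one for a time $\tau$. The remainder of an optimal plan is therefore optimal for $\pi(t_k)$ from $x_{k+1}$, and
\[
e^{-\lambda t_k}V_k(x_k)=\int_{t_k}^{t_{k+1}}e^{-\lambda t}J(x(t),u(t))\,dt+e^{-\lambda t_{k+1}}V_k(x_{k+1}).
\]
The last term tends to zero as $k\to\infty$. Summation yields
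\[
\Reg=V_0(x_0)-V(\delta_{\tilde f},x_0)+\sum_{k\ge1}e^{-\lambda t_k}\big(V_k(x_k)-V_{k-1}(x_k)\big).
\]
Both $\pi(t_k)$ and $\pi(t_{k-1})$ are exact on $B(x_k,\e-C\tau)$. Apply Proposition \ref{prop:stab} with $r=\e$ to the first difference and with $r=\e-C\tau$ to the others.
\end{proof}

\begin{corollary}\label{cor:rigid}
Assume (H1)--(H3), \eqref{eq:all} and $\lambda>L$, and let $0<\tau\le\e/C$. If $t\mapsto\pi(t)$ is $\Lambda$-Lipschitz, then
\[
\Reg\le\frac{L_J\,e^{-\lambda\e/C}}{\lambda(\lambda-L)}\Big(\dist(\pi(0),\delta_{\tilde f})+\Lambda\big(\tau+\lambda^{-1}\big)\Big).
\]
If the beliefs follow \eqref{eq:rule} and remain carried by $X$, then they are Lipschitz with $\Lambda=2L$.
\end{corollary}

\begin{proof}
For the first claim, take $d=\Lambda\tau$ and use $\omega(d)\le d/(\lambda-L)$ together with $\tau/(1-e^{-\lambda\tau})\le\tau+1/\lambda$.

For the second, note that $\pi(0)$-almost every $g$ has $g_t\in X$ and $g_t=\tilde f$ on $B(x(t),\e)\times U$ for all rational $t\ge0$. Fix such a $g$ and a point $(q,u)$. The function $\Delta(t)=|g_t(q,u)-\tilde f(q,u)|$ is nonincreasing, and it vanishes identically if $|q-x(0)|\le\e$. Otherwise put $r(t)=|q-x(t)|-\e$. Before the first zero of $r$, the function $\Delta$ is continuously differentiable. There $\Delta\le2Lr$, first at rational times and then by continuity, so that $|\dot\Delta|=\psi(r)\Delta\le2L$. If $r$ has a zero, then $\Delta$ tends to $0$ at the first one and vanishes afterwards. Thus $\|g_t-g_s\|_\infty\le2L|t-s|$, which proves the claim.
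\end{proof}

The next result shows that the dependence on $\e$, $\tau$ and $d$ in Theorem \ref{thm:upper} cannot be improved. The beliefs in this example are prescribed in time, and are not generated by \eqref{eq:rule}.

\begin{theorem}\label{thm:lower}
For all $\lambda,L,C>0$ there is $k_0>0$ with the following property. Given $\e\ge C$, $0<\tau\le1$ and $0<d\le C/2$, there are a planar system with $L_J\le2$ and a $(d/\tau)$-Lipschitz path of beliefs, satisfying the hypotheses of Theorem \ref{thm:upper} with $d_0=d$, for which
\[
\Reg\ge k_0\min\big\{1,\;e^{-\lambda\e/C}\,\omega(d)/\tau\big\}.
\]
\end{theorem}

\begin{proof}
Write $x=(y,\zeta)$, take $U=[-1,1]$, and put $y_1=\e+C+C/(2L)$ and
\[
\nu(y)=\min\{C,\tfrac C2+L(y_1-|y|)_+\},\qquad \beta(y)=\min\{\tfrac C2,L(y-y_1)_+\}.
\]
The fields $\tilde f$ and $g_\pm$ have first component $\nu(y)u$. Their second components are
\[
\tilde f_2=\min\{\beta(|y|),L\zeta_+\},\qquad
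g_{\pm,2}=\max\big\{\tilde f_2,\min\{\beta(\pm y),d\}\big\}.
\]
Considering $|y|\le y_1$ and $|y|\ge y_1$ separately, we see that the three fields are bounded by $C$ and $L$-Lipschitz in $x$. Rescaling the control variable makes them $L$-Lipschitz in $u$ too. They agree for $|y|\le y_1$, and their mutual distances are at most $d$.

Let $J=-\alpha|y|-\zeta$, with $\alpha\in(0,1]$ to be chosen, and let $x(0)=0$. Set $\pi(t_k)=\delta_{g_-}$ for even $k$ and $\pi(t_k)=\delta_{g_+}$ for odd $k$, and interpolate linearly.

Let $(Y,Z)$ be the trajectory of $g_+$ from the origin with $u\equiv1$. After time $\e/C+1+2/L$ we have $\beta(Y)=C/2$, and hence $\dot Z=\max\{\min\{C/2,LZ\},d\}$. Thus $Z(s_*)\ge d/L$ at $s_*=\e/C+1+3/L$, and $\dot Z(s_*+s)\ge\min\{C/2,de^{Ls}\}$. It follows that
\[
Q:=\int_0^\infty e^{-\lambda s}Z(s)\,ds\ge\frac{e^{-\lambda s_*}\omega(d)}{4\lambda}.
\]
Choose $\alpha=\min\{1,\lambda Q/(4Ce^\lambda\tau)\}$.

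Every trajectory of $g_\pm$ from the origin satisfies $|y|\le Y$ and, by comparison, $\zeta\le Z$. Under $g_-$ only $u\equiv-1$ attains both bounds. So the agent moves from the origin to $(-C\tau,0)$.

Now consider a plan from $(-C\tau,0)$ under $g_+$. It satisfies $|y(s)|\le Y(s+\tau)$, and up to an additive constant its cost is
\[
\alpha\int_0^\infty e^{-\lambda s}\big(Y(s+\tau)-|y(s)|\big)\,ds-\int_0^\infty e^{-\lambda s}\zeta(s)\,ds .
\]
If $y$ never vanishes, then $\zeta\equiv0$ and this quantity is nonnegative. Otherwise let $T\ge\tau$ be the first zero of $y$. Then $\zeta=0$ up to time $T$, and $|y(T+r)|\le Y(|r|)$ for $r\ge-\tau$. The quantity is therefore at least $e^{-\lambda T}(\alpha H-Q)$, where
\[
H=\int_{-\tau}^\infty e^{-\lambda r}\big(Y(r+2\tau)-Y(|r|)\big)\,dr\le\frac{2Ce^{\lambda}\tau}{\lambda}.
\]
Equality holds for $u\equiv1$, which has $T=\tau$. Since $\alpha H-Q<0$, every optimal plan has $T=\tau$.

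The agent thus returns to the origin at time $2\tau$, and the cycle repeats. In particular $|y(t)|\le C$, so \eqref{eq:all} holds. The true optimal cost is $-\alpha\int_0^\infty e^{-\lambda s}Y\,ds$, and $Y(s)=Cs$ on $[0,2]$. Hence $\Reg\ge\alpha C\int_1^2e^{-\lambda s}(s-1)\,ds$, which gives the result.
\end{proof}

\textbf{Remark:} With $d=\tau^\gamma$ and $0<\gamma<1$, the beliefs above are $\gamma$-H\"older with constant one, and the regret is at least $k_0$ once $\tau$ is small. So Lipschitz continuity in Corollary \ref{cor:rigid} cannot be relaxed to H\"older continuity.

\section{Limits of greedy trajectories for small discount rates}

When $\lambda\le L$ and $d=\Lambda\tau$, the bound of Theorem \ref{thm:upper} diverges as $\tau\to0$. Our main result describes what can then happen for a fixed system, with beliefs generated by \eqref{eq:rule} from a prior that does not depend on $\tau$.

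\begin{theorem}\label{thm:main}
Let $0<\lambda\le L$ and $C>0$. Take $n=4$, $U=[-1,1]$, $J(x,u)=|u|+|x_4|$ and $x(0)=0$. There is a smooth $\tilde f\in X$, for which $u\equiv0$ is the unique optimal control, with the following property.

Let $\bar u:[0,\infty)\to U$ be measurable, with true trajectory $\bar x$, and let $\e\ge0$ and $\gamma>0$. Then there is $g\in X$ such that, for every $p\in(0,1]$, the prior $\pi(0)=(1-p)\delta_{\tilde f}+p\delta_g$ and the rule \eqref{eq:rule} satisfy:
\begin{itemize}
\item[i)] Whichever control is applied, $g_t\in X$ for all $t$ and \eqref{eq:all} holds. The error $g_t-\tilde f$ is independent of $u$, bounded by $\gamma$, and $\gamma$-Lipschitz both in the state and in time.
\item[ii)] For every $S>0$ there is $\tau_S>0$ such that, for $\tau\le\tau_S$, the greedy trajectory with period $\tau$ is unique on $[0,S]$ and
\[
\sup_{0\le t\le S}|x(t)-\bar x(t)|\le\tau .
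\]
\item[iii)] $\liminf_{\tau\to0}\Reg\ge\int_0^\infty e^{-\lambda t}|\bar u(t)|\,dt$. For $\bar u\equiv1$ the regret tends to $1/\lambda$, which is the largest regret of any control.
\end{itemize}
\end{theorem}

The idea is as follows. The field $g_t$ predicts a slow sideways drift, which begins where the learned region ends. A predicted trajectory therefore records the position of that edge. Far from the actual path, the record is compared with the controlled coordinate, and any mismatch is amplified at a rate approaching $\lambda$. This acts as an exact penalty \cite{Clarke}, so the agent always prefers to remove a small mismatch. It does so at once, because its control loses strength over time. Meanwhile learning moves the edge and creates a new mismatch.

\subsection{The System and the Prior}

Write $x=(y,z,\xi,\zeta)$ and put $c=10^{-4}\min\{1,C,\lambda\}$. Fix a smooth $b:\R\to[0,c/2]$ with $|b'|\le3\lambda/4$ and $b(y)=\frac c4e^{-2\lambda y/c}$ for $y\ge0$. The true field is
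\begin{equation}\label{eq:true}
\tilde f(x,u)=\big(c,\;b(y)u,\;0,\;c\tanh(\xi)\tanh(\lambda\zeta/c)\big).
\end{equation}
It is bounded by $3c/2$. Its Jacobian in $x$ is block diagonal for the splitting into $(y,z)$ and $(\xi,\zeta)$, and the second block has norm at most $2c(1-|\tanh\xi|)+\lambda|\tanh\xi|$. Thus
\begin{equation}\label{eq:jac}
\|D_x\tilde f\|\le\lambda\max\big\{\tfrac34,\tfrac12(1+|\tanh\xi|)\big\},
\end{equation}
and $\tilde f\in X$.

True trajectories from the origin have the form $x(t)=(ct,z(t),0,0)$, with $\dot z=b_tu$ and $b_t:=\frac c4e^{-2\lambda t}$. The true cost of a control, which is also its regret, is
\[
N(u)=\int_0^\infty e^{-\lambda s}|u(s)|\,ds .
\]
We extend each trajectory to negative times by the same formula, with $z=0$. We call the resulting $(c/4)$-Lipschitz function $z$ a \emph{history}. Put $R=1+\e$ and
\[
W_t(q)=\exp\Big(-\int_{-\infty}^t\phi(|q-x(s)|)\,ds\Big).
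\]
Then $W_t=W_0w_t$ for $t\ge0$, and $W_0$ does not depend on the control.

\begin{proposition}\label{prop:W}
There is $K=K(\e,c)$ such that, for every history:
\begin{itemize}
\item[i)] $W_t=0$ on $B(x(t),\e)$, and $W_t=1$ wherever $y\ge ct+R$ or $|\xi|\ge R$;
\item[ii)] $W_t(q)$ is $K$-Lipschitz in $q$ and in $t$;
\item[iii)] $W_t$ is $100$-Lipschitz on $B(x(t),1/2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Part i) follows from the definition of $\phi$. Write $W_t(q)=e^{-I}$, and put $r(s)=|q-x(s)|-\e$ and $m=\min_{s\le t}r(s)$. The function $r$ is $2c$-Lipschitz and tends to infinity as $s\to-\infty$. Hence
\begin{equation}\label{eq:I}
I\ge\frac1{2c}\int_{m_+}^\infty\psi(r)\,dr .
\end{equation}
If $m\le0$ this gives $W_t(q)=0$. If $m>0$ it gives $I\ge2\log(1/m)-2$, that is, $1/m\le e^{1+I/2}$. In particular $W_t(q)\to0$ as $m\downarrow0$, so it suffices to bound the derivatives on the open set where $m>0$.

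On that set $|\psi'(r(s))|\le(\psi(r(s))+1)/m$ when $r(s)<1$. The times at which $r(s)<1$ have total length at most $2R/c$, because $y(s)=cs$. Also $\partial_tI=\psi(r(t))\le1/m$. Consequently
\[
|\nabla W_t|\le e^{1-I/2}(I+2R/c),\qquad|\partial_tW_t|\le e^{1-I/2},
\]
which proves ii).

If $\e\ge1/2$, then iii) follows from i). Otherwise $R\le3/2$, and $m\le1/2$ on $B(x(t),1/2)$. There \eqref{eq:I} gives $I\ge(\log2-\frac12)/(2c)\ge1/(11c)$. So $2R/c\le33I$, and $|\nabla W_t|\le34Ie^{1-I/2}\le68$.
\end{proof}

Let $\theta:\R\to\R$ be a $\frac13$-Lipschitz function, to be specified below. For $a,\kappa>0$ put
\[
\chi(\xi)=\big(\min\{\xi-R,\,R+1-\xi\}\big)_+,\qquad
F(x)=\kappa\,\chi(\xi)\tanh\big(z-\theta(y-c\xi/a)\big),
\]
and define $g=\tilde f+W_0\,(0,0,a,F)$. Since $W_t=1$ on the support of $F$, the rule \eqref{eq:rule} gives $\pi(t)=(1-p)\delta_{\tilde f}+p\delta_{g_t}$ with
\begin{equation}\label{eq:gt}
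g_t=\tilde f+(0,\,0,\,aW_t,\,F).
\end{equation}

By \eqref{eq:jac} there is $\mu\in(0,\lambda/4]$ such that $\|D_x\tilde f\|\le\lambda-\mu$ for $|\xi|\le R+1$. The function $F$ is bounded by $\kappa$ and is $\kappa(2+c/a)$-Lipschitz. Choose first $a$ and then $\kappa$ so small that
\begin{equation}\label{eq:small}
e^{aKR/c}\le2,\qquad a(1+K)+\kappa(2+c/a)\le\min\{\gamma,\mu,c\}.
\end{equation}
These choices do not depend on $\theta$ or on $p$. For $|\xi|\ge R+1$ the error $g_t-\tilde f$ is constant. Hence $g_t$ is $\lambda$-Lipschitz in $x$ everywhere, and it is bounded by $3c$. Together with Proposition \ref{prop:W}, this proves part i) of Theorem \ref{thm:main} for every choice of $\theta$.

\subsection{Properties of the Optimal Plans}

Fix a time $t\ge0$, a history $z$ and an ordinary plan $u$. The trajectory predicted by $g_t$ from $x(t)$ has the form $(ct+cs,z^u(s),\xi(s),\zeta(s))$, where
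\[
z^u(0)=z(t),\qquad\dot z^u(s)=b_te^{-2\lambda s}u(s).
\]
We have $0\le\dot\xi\le a\le c$, and $\dot\xi=a$ for $s\ge R/c$. So $\xi$ reaches $R$ at a time $s_1\in[R/a,2R/a]$, and $\zeta=0$ until then. For $s\ge R/c$, and in particular for $s\ge s_1$, the quantity $y-c\xi/a$ is constant. We call its value $A$ the \emph{phase} of the plan.

To compute the phase, put $\eta(r)=c\,\xi(r/c)/a$. Then
\begin{equation}\label{eq:eta}
A=ct+R-\eta(R),\qquad\eta'(r)=H\big(r,a\eta(r)/c\big),\qquad\eta(0)=0,
\end{equation}
where $H(r,\xi)=W_t(ct+r,z^u(r/c),\xi,0)$. Explicitly,
\[
H(r,\xi)=\exp\Big(-\frac1c\int_0^\infty\phi\Big(\sqrt{(r+\rho)^2+D(r,\rho)^2+\xi^2}\,\Big)\,d\rho\Big),
\]
with $D(r,\rho)=z^u(r/c)-z(t-\rho/c)$. The function $D$ is $\frac14$-Lipschitz in $r$, and $|D|\le(r+\rho)/4$. Note that the phase does not depend on $\theta$.

The learned region depends on the agent's own past actions. The next proposition shows that the effect of this on the phase is weak, uniformly in $\e$.

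\begin{proposition}\label{prop:phase}
Take two choices of time, history and plan, with associated functions $D_i$ and $\eta_i$, $i=1,2$. Let $r_0\in[0,R]$, and suppose that $|D_1-D_2|\le\Gamma$ for all $r\ge r_0$ and $\rho\ge0$. Then
\[
|\eta_1(R)-\eta_2(R)|\le\tfrac4{15}\Gamma+2|\eta_1(r_0)-\eta_2(r_0)|.
\]
\end{proposition}

\begin{proof}
Put $\ell=4\Gamma/15$, so that $\Gamma+\ell/4=4\ell$. For $r\ge r_0$ we have $|D_2(r+\ell,\rho)|\ge|D_1(r,\rho)|-4\ell$, and therefore
\[
D_2(r+\ell,\rho)^2\ge D_1(r,\rho)^2-8\ell|D_1(r,\rho)|\ge D_1(r,\rho)^2-2\ell(r+\rho).
\]
It follows that
\[
(r+\ell+\rho)^2+D_2(r+\ell,\rho)^2\ge(r+\rho)^2+D_1(r,\rho)^2 .
\]
As $\phi$ is nonincreasing, $H_2(r+\ell,\xi)\ge H_1(r,\xi)$. The function $\hat\eta(r)=\eta_2(r+\ell)$ thus satisfies $\hat\eta'\ge H_1(r,a\hat\eta/c)$ for $r\ge r_0$, and $\hat\eta(r_0)\ge\eta_2(r_0)$. Since $H_1$ is $K$-Lipschitz in $\xi$, Gr\"onwall's inequality for $(\eta_1-\hat\eta)_+$ and \eqref{eq:small} give
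\[
\eta_1(R)-\hat\eta(R)\le2|\eta_1(r_0)-\eta_2(r_0)|.
\]
Finally $\hat\eta(R)=\eta_2(R)+\ell$, because $H_2=1$ for $r\ge R$. Exchanging the indices gives the other inequality.
\end{proof}

We now show that a small mismatch between $z^u$ and $\theta(A)$ has a superlinear cost.

\begin{proposition}\label{prop:penalty}
There is a function $P:(0,\infty)\to(0,\infty)$, independent of $t$, the history, the plan and $\theta$, such that $P(v)/v\to\infty$ as $v\downarrow0$ and the following holds. If $z^u(s)-\theta(A)$ has constant sign and modulus at least $v$ for $s\ge s_1$, then
\[
\int_0^\infty e^{-\lambda s}|\zeta(s)|\,ds\ge P(v).
\]
\end{proposition}

\begin{proof}
Let $Z_v\ge0$ solve
\[
\dot Z_v=c\tanh(R+as)\tanh(\lambda Z_v/c)+\kappa\chi(R+as)\tanh v,\qquad Z_v(0)=0 .
\]
We have $\xi(s_1+s)=R+as$. Scalar comparison, applied to $\zeta$ or to $-\zeta$, gives $|\zeta(s_1+s)|\ge Z_v(s)$. So we may take
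\[
P(v)=e^{-2\lambda R/a}\int_0^\infty e^{-\lambda s}Z_v(s)\,ds .
\]
By differentiability with respect to the parameter, $Z_v/v$ converges pointwise as $v\downarrow0$ to the solution of
\[
\dot Z=\lambda\tanh(R+as)Z+\kappa\chi(R+as),\qquad Z(0)=0 .
\]
Now $Z(1/a)>0$, the forcing vanishes for $s\ge1/a$, and $1-\tanh(R+as)$ is integrable on $[0,\infty)$. Hence $e^{-\lambda s}Z(s)$ has a positive limit at infinity, and its integral diverges. Fatou's lemma shows that $P(v)/v\to\infty$.
\end{proof}

A \emph{pulse} of length $h\ge0$ is a plan that is constantly $1$ or constantly $-1$ on $[0,h)$, and vanishes afterwards. It is determined by its \emph{endpoint}
\[
v=z(t)\pm b_t\,\frac{1-e^{-2\lambda h}}{2\lambda},
\]
and it satisfies
\begin{equation}\label{eq:med}
z^u(s)=\med\big(z(t)-M(s),\,v,\,z(t)+M(s)\big),\qquad M(s)=\int_t^{t+s}b_r\,dr .
\end{equation}
We write $A(v)$ for its phase, and call the pulse \emph{balanced} if $v=\theta(A(v))$. By \eqref{eq:med} and Proposition \ref{prop:phase} with $r_0=0$, the map $v\mapsto A(v)$ is continuous.

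\begin{proposition}\label{prop:pulse}
For every $S>0$ and $p\in(0,1]$ there is $h_S\in(0,1/(4\lambda)]$, independent of the history and of $\theta$, with the following property. If $t\le S$, then a balanced pulse of length at most $h_S$ is the unique minimizer of $\mathcal E(\pi(t),x(t),\cdot)$ among relaxed controls.
\end{proposition}

\begin{proof}
The true field predicts $\zeta\equiv0$, so an ordinary plan has cost
\[
\mathcal E(u)=N(u)+p\int_0^\infty e^{-\lambda s}|\zeta(s)|\,ds,
\]
where $\zeta$ is predicted by $g_t$. Let $u^*$ be a balanced pulse of length $h\le h_S$, and mark the quantities attached to it with a star. Put $s_0=3/\lambda$, and note that $h<s_0<1/c\le s_1$ for every plan. Along the prediction for $u^*$ we therefore have $F=0$ and $\zeta=0$. Hence $\mathcal E(u^*)=N(u^*)\le h$.

Suppose that $\mathcal E(u)\le\mathcal E(u^*)$. We will show that $u=u^*$. Define
\[
\Delta=z^u-z^{u^*},\qquad\Delta_\infty=\lim_{s\to\infty}\Delta(s),\qquad
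G=\int_0^\infty|e^{\lambda s}-e^{\lambda h}|\,|\dot\Delta(s)|\,ds .
\]

\emph{Step 1: the control cost.} Let $k(s)=e^{\lambda(h-s)}$, and let $\pm$ be the sign of the pulse. Checking $s<h$ and $s>h$ separately gives
\[
|u|-|u^*|\ge\pm k\,(u-u^*)+|1-k|\,|u-u^*| .
\]
Multiply by $b_te^{-\lambda s}$, use $b_t(u-u^*)=e^{2\lambda s}\dot\Delta$, and integrate. As $e^{\lambda h}\le3/2$, we obtain
\begin{equation}\label{eq:fuel}
b_t\big(N(u)-N(u^*)\big)\ge G-\tfrac32|\Delta_\infty| .
\end{equation}
Since $N(u)\le N(u^*)$, we have
\begin{equation}\label{eq:G}
G\le\tfrac32|\Delta_\infty|,\qquad|\Delta_\infty|\le b_t\big(N(u)+N(u^*)\big)\le h_S .
\end{equation}

\emph{Step 2: the phase.} Because $e^3-e^{1/4}\ge18$,
\begin{equation}\label{eq:tail}
|\Delta(s)-\Delta_\infty|\le G/18\qquad\text{for }s\ge s_0 .
\end{equation}
Moreover
\[
\int_0^h|\Delta|\,ds+\int_h^\infty|\Delta-\Delta_\infty|\,ds\le\int_0^\infty|s-h|\,|\dot\Delta|\,ds\le\frac G\lambda,
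\]
so that $\int_0^{s_0}|\Delta|\,ds\le(G+3|\Delta_\infty|)/\lambda$. Up to time $s_0$, each coordinate of either prediction changes by at most $cs_0\le3\cdot10^{-4}$. By \eqref{eq:eta} and Proposition \ref{prop:W}, for $r\le r_0:=cs_0$,
\[
|(\eta-\eta^*)'(r)|\le100\,|\Delta(r/c)|+\frac{aK}{c}\,|\eta(r)-\eta^*(r)| .
\]
Gr\"onwall's inequality, \eqref{eq:small} and $c/\lambda\le10^{-4}$ yield
\[
|\eta(r_0)-\eta^*(r_0)|\le200\,c\int_0^{s_0}|\Delta|\,ds\le\frac{G+3|\Delta_\infty|}{50}.
\]
Now apply Proposition \ref{prop:phase} with $\Gamma=|\Delta_\infty|+G/18$. This gives
\begin{equation}\label{eq:A}
|A-A^*|\le\frac4{15}\Big(|\Delta_\infty|+\frac G{18}\Big)+\frac{G+3|\Delta_\infty|}{25}\le\frac25|\Delta_\infty|+\frac G{18}.
\end{equation}

\emph{Step 3: the penalty.} Since $u^*$ is balanced, $z^u(s)=\Delta(s)+\theta(A^*)$ for $s\ge s_0$. For these $s$, the estimates \eqref{eq:tail}, \eqref{eq:A} and \eqref{eq:G} imply
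\[
\big|z^u(s)-\theta(A)-\Delta_\infty\big|\le\frac G{18}+\frac13|A-A^*|\le\frac2{15}|\Delta_\infty|+\frac2{27}G\le\frac12|\Delta_\infty| .
\]
If $\Delta_\infty\ne0$, then Proposition \ref{prop:penalty}, \eqref{eq:fuel} and $b_t\ge b_S$ give
\[
0\ge\mathcal E(u)-\mathcal E(u^*)\ge p\,P\big(|\Delta_\infty|/2\big)-\frac{3|\Delta_\infty|}{2b_S}.
\]
Choose $h_S$ so small that $pP(v)>3v/b_S$ for $0<v\le h_S$. By \eqref{eq:G}, the last display is then impossible. So $\Delta_\infty=0$, whence $G=0$ and $u=u^*$ almost everywhere.

Finally, the dynamics are affine in the control. Replacing a relaxed plan by its mean leaves the predictions unchanged and does not increase the cost. A relaxed minimizer therefore has mean $u^*$ and mean modulus $|u^*|$ at almost every time. As $u^*$ takes values in $\{-1,0,1\}$, that minimizer is $\delta_{u^*}$.
\end{proof}

\subsection{Convergence to the Prescribed Trajectory}

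\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to choose $\theta$ and to prove ii) and iii). Let $\bar z$ be the history produced by $\bar u$. Let $\bar A(t)$ be the phase of the zero plan at time $t$ for this history. The corresponding function
\[
\bar D_t(r,\rho)=\bar z(t)-\bar z(t-\rho/c)
\]
is $(c/2)$-Lipschitz in $t$. By Proposition \ref{prop:phase} with $r_0=0$, the function $\bar A(t)-ct$ is $(2c/15)$-Lipschitz. So $\bar A$ is continuous and increases at rate at least $13c/15$. Define
\[
\theta(\bar A(t))=\bar z(t)\qquad(t\ge0),
\]
and put $\theta=0$ to the left of $\bar A(0)$. The Lipschitz constant of $\theta$ is at most $15/52<1/3$, as required.

Given $S$ and $p$, define $\tau_S$ by
\begin{equation}\label{eq:tauS}
c\tau_S=b_S\,\frac{1-e^{-2\lambda h_S}}{2\lambda}.
\end{equation}
At any time $t\le S$, every point within $c\tau_S$ of $z(t)$ is then the endpoint of a pulse of length at most $h_S$.

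Let $\tau\le\tau_S$, and let $z$ be a greedy history. Suppose that $t_k\le S$ and
\begin{equation}\label{eq:ind}
|z-\bar z|\le c\tau/2\qquad\text{on }(-\infty,t_k].
\end{equation}
This holds for $k=0$. Let $\mathcal I$ be the closed interval with center $\bar z(t_k)$ and radius $c\tau/2$. Each $v\in\mathcal I$ is the endpoint of a pulse of length at most $h_S$. Along this pulse $z^u$ stays in $\mathcal I$, so that $|D-\bar D_{t_k}|\le c\tau$. Proposition \ref{prop:phase} gives
\[
|\theta(A(v))-\bar z(t_k)|\le\tfrac13|A(v)-\bar A(t_k)|\le\tfrac4{45}\,c\tau\le\tfrac14\,c\tau .
\]
Thus the continuous map $v\mapsto\theta(A(v))$ sends $\mathcal I$ into itself. It has a fixed point $v_k$, and $|v_k-\bar z(t_k)|\le c\tau/4$. By Proposition \ref{prop:pulse}, the pulse with endpoint $v_k$ is the only optimal plan at time $t_k$.

For $0\le s\le\tau$, the value $z(t_k+s)$ is therefore given by \eqref{eq:med} with $t=t_k$ and $v=v_k$. Since $|\bar u|\le1$, we also have
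\[
\bar z(t_k+s)=\med\big(\bar z(t_k)-M(s),\,\bar z(t_k+s),\,\bar z(t_k)+M(s)\big).
\]
Comparing the two medians, we find
\[
|z(t_k+s)-\bar z(t_k+s)|\le\max\big\{|z(t_k)-\bar z(t_k)|,\;|v_k-\bar z(t_k+s)|\big\}\le c\tau/2 .
\]
So \eqref{eq:ind} extends to $t_{k+1}$, and ii) follows by induction.

Because $\dot z=b_tu$ with $b_t>0$, part ii) shows that the greedy controls converge weakly-$*$ to $\bar u$ on each bounded interval. Lower semicontinuity of $\int_0^Se^{-\lambda t}|u|\,dt$, followed by $S\to\infty$, gives the inequality in iii). Every control has regret $N(u)\le1/\lambda$, which completes the proof.
\end{proof}

The pulses in this proof shrink with $\tau$, and one might suspect that the effect comes from sampling. On a bounded time interval this can be ruled out: the worst control can be the beginning of the unique optimal plan at every instant.

\begin{corollary}\label{cor:exact}
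Take the system of Theorem \ref{thm:main}, and let $\e\ge0$, $\gamma>0$, $p\in(0,1]$ and $S>0$. There are $g\in X$ satisfying part i) of that theorem, and $h_0>0$, with the following property for the prior $(1-p)\delta_{\tilde f}+p\delta_g$. If $u\equiv1$ has been applied up to a time $t\le S$, then the optimal plan at time $t$ is unique and equals $1$ on $[0,h_0)$. In particular, for every $\tau\le h_0$ the greedy control equals $1$ on $[0,S]$, and $\Reg\ge(1-e^{-\lambda S})/\lambda$.
\end{corollary}

\begin{proof}
Construct $\theta$ as above for $\bar u\equiv1$. Put $\vartheta=c\tau_S/2$, with $\tau_S$ as in \eqref{eq:tauS}, and define $g$ using $\theta+\vartheta$ in place of $\theta$. This does not change $h_S$.

Consider the history $\bar z$ at a time $t\le S$. If $v-\bar z(t)\in[\vartheta/2,2\vartheta]$, then $v$ is the endpoint of a pulse of length at most $h_S$, and Proposition \ref{prop:phase} gives $|\theta(A(v))-\bar z(t)|\le8\vartheta/45$. So $v\mapsto\theta(A(v))+\vartheta$ maps this interval of endpoints into itself and has a fixed point. By Proposition \ref{prop:pulse}, the corresponding pulse is the unique optimal plan. It is positive, and its length is at least $h_0:=(\vartheta/2)/(c/4)$.
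\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item[1)] In Theorem \ref{thm:main} the zero plan is balanced at time $0$. An agent that kept its first plan would have no regret at all.

\item[2)] If $\lambda>L$ and $\e>0$, then beliefs with the properties in part i) of Theorem \ref{thm:main} give regret $O(\gamma e^{-\lambda\e/C})$ for all small $\tau$, by Corollary \ref{cor:rigid}. Within (H1)--(H3), the condition $\lambda>L$ is thus necessary and sufficient for such beliefs to guarantee that $\limsup_{\tau\to0}\Reg$ vanishes as $\gamma\to0$, or as $\e\to\infty$.

\item[3)] It is not enough for $\lambda$ to exceed the Lipschitz constant of the true field. Replace the last component of \eqref{eq:true} by zero, and add $\kappa\tanh((\xi-R-1)_+)\tanh(\lambda\zeta/\kappa)$ to $F$. Then $\tilde f$ is $(3\lambda/4)$-Lipschitz, while $g_t\in X$ by the computation leading to \eqref{eq:jac}. In Proposition \ref{prop:penalty} the linearized rate becomes $\lambda\tanh((as-1)_+)$, which still differs from $\lambda$ by an integrable function. The other arguments are unchanged. All conclusions persist, except that the error is no longer $\gamma$-Lipschitz in the state.

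\item[4)] A large radius does delay the effect. Fix $\gamma$. By Theorem \ref{thm:upper} and \eqref{eq:omega}, a regret of order one in Theorem \ref{thm:main} with $\tau\le1$ requires $\tau$ to be exponentially small in $\e$ when $\lambda<L$, and doubly exponentially small when $\lambda=L$. The fields constructed here are $\lambda$-Lipschitz, so the second restriction applies to them.
\end{itemize}

\section*{Conclusion}

We have examined how far the local optimality results of \cite{MP} extend to the trajectory of a greedy agent. For $\lambda>L$ and beliefs that are Lipschitz in time, they lead to a regret that decays exponentially in the learning radius, and the rate is optimal over such beliefs. For $\lambda\le L$ there is a system in which they exclude no trajectory from the origin, even under the original learning rule and with an almost exact prior. The construction uses a control cost with a corner and a prior with an atom. We do not know whether the same behavior can occur for strongly convex control costs, or for Gaussian process priors under Bayesian updating.

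\end{document}
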